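\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bf Long-horizon Risk-constrained Linear Quadratic Regulator:\\ Exact Growth of the Optimal Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The risk-constrained Linear Quadratic Regulator (LQR) bounds the average one-step predictive variance of the state penalty by a tolerance $\rho$. It has been solved over finite horizons and over the infinite horizon. This paper asks whether the first problem tends to the second as the horizon $T$ grows with $\rho$ fixed. It does above an explicit threshold. Below it, the constraint can remain strictly feasible while the optimal average cost diverges. We find the order of this cost, up to constant factors, for every stabilizable and observable plant, every noise law with a finite fourth moment, and every $\rho$ above the least attainable risk. The order is either an even power of $T$ or $T^{\alpha-1}e^{\Lambda T}$ with $\Lambda$ piecewise linear in $\rho$, except at finitely many tolerances, where rational powers of $T$ or of $T/\log T$ appear. Furthermore, we determine exactly how infinite-horizon policies can trade risk for exponential growth along sample paths. Finally, closed-form examples illustrate each regime.
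\end{abstract}

\section{Introduction}
The Linear Quadratic Regulator (LQR) optimizes an expectation and is indifferent to the variability of its cost. Tsiamis et al.~\cite{T20} therefore added a constraint on the cumulative one-step predictive variance of the state penalty, and solved the resulting finite-horizon problem. Zhao, You and Ba\c{s}ar~\cite{Z21} formulated the average-cost version and obtained a stationary, affine and stabilizing optimal policy under Slater's condition. Later work covers partial observations~\cite{T21}, policy gradient methods~\cite{Z23}, ergodic-risk criteria~\cite{TL25} and temporally coupled penalties~\cite{W26}.

What is known about the passage from one horizon to the other concerns a \emph{fixed Lagrange multiplier}. In that case the finite-horizon controllers converge exponentially fast to a stabilizing one~\cite{Z21},~\cite[Corollary 1]{T21}. A user, however, fixes the \emph{risk tolerance}, and the optimal multiplier then depends on the horizon. We ask whether the finite-horizon problem converges to the infinite-horizon one at a fixed tolerance, and what happens when it does not.

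The difficulty is that the risk puts no weight on the input, and sees the state only through an output determined by the state penalty and the noise covariance. A controller can lower the risk by letting the state grow along the zero dynamics of this output. Our contribution is to measure this effect. First, we find the exact order of the optimal cost for every tolerance above the least attainable risk, with no assumption on invertibility, relative degree or multiplicity of zeros. Second, we compute the threshold above which the two problems agree. Slater's condition can hold below this threshold, so in~\cite[Theorem 2]{Z21} it must be read as asking for a strictly feasible policy \emph{of finite cost}. A stabilizing such policy is assumed in~\cite{TL25}. Third, we prove a sharp sample-path version of the trade-off, valid for nonlinear and randomized policies.

Our work is related to the limits of performance of non-minimum phase systems. It is classical that minimum variance control may destabilize such a system, and that stability raises the attainable variance~\cite{A70,P72,KS72,QD93}. The increase equals the least energy that stabilizes the zero dynamics~\cite{S99}. We borrow this idea, together with the fact that modes on the stability boundary can be steered with vanishing energy~\cite{PZ03}. Finite-time effects of unstable zeros have been studied for deterministic tracking~\cite{L03} and iterative learning control~\cite{OC10}. These works explain why a threshold exists. To our knowledge, the growth laws at and below it have not been determined, either for the predictive variance or for an output variance constraint.

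Section~\ref{sec:prob} states the problem, and Section~\ref{sec:red} reduces it to the zero dynamics. Section~\ref{sec:growth} finds the order of the optimal cost. Section~\ref{sec:inf} treats the infinite horizon, and Section~\ref{sec:ex} gives examples.

\section{Problem Formulation}\label{sec:prob}
Consider the fully observed system
\begin{equation}\label{sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
\end{equation}
with deterministic $x_0$. As in~\cite{T20}, the noise is i.i.d. with a finite fourth moment. Its mean is $\bar w$ and its covariance is $W\ne0$. Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$ and an independent random seed. A policy is any sequence of square-integrable, $\mathcal F_t$-measurable inputs $u_t$. The realized cost and the predictive variance are
\[
J_T=x_T^\top Qx_T+\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t),\qquad
r_t=\operatorname{Var}(x_{t+1}^\top Qx_{t+1}\mid\mathcal F_t).
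\]
We keep the standing assumption of~\cite{Z21}.

\begin{assum}
$Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is observable.
\end{assum}

The finite-horizon problem of~\cite{T20} has the value
\begin{equation}\label{VT}
V_T(\rho)=\inf\Big\{\frac1T\E J_T:\ \frac1T\E\sum_{t<T}r_t\le\rho\Big\}.
\end{equation}
Put $J(u)=\limsup_T\frac1T\E J_T$ and $\cR(u)=\limsup_T\frac1T\E\sum_{t<T}r_t$. The infinite-horizon problem of~\cite{Z21} has the value $V_\infty(\rho)=\inf\{J(u):\cR(u)\le\rho\}$. We determine the order of $V_T(\rho)$ as $T\to\infty$ and compare it with $V_\infty(\rho)$.

Below, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the $\ell^2$ norm of a sequence, and $M^+$ is a pseudoinverse. The letter $c$ denotes a positive constant that may change between occurrences but does not depend on $T$ or on the policy. We write $f\asymp g$ if $g/c\le f\le cg$ for all large $T$.

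\section{Reduction to the Zero Dynamics of the Risk}\label{sec:red}
We first minimize the risk alone. We then express the excess risk as the input energy of a smaller system whose eigenvalues all have modulus at least one.

\subsection{Optimality Equation for the Risk}
Write $w_t=\bar w+\Sigma\omega_t$, where $\Sigma$ has full column rank, $\E\omega_t=0$ and $\E\omega_t\omega_t^\top=I$. Define
\[
C=2\Sigma^\top Q,\qquad d=\E[\omega_t\,|Q^{1/2}\Sigma\omega_t|^2],\qquad m_4=\operatorname{Var}(|Q^{1/2}\Sigma\omega_t|^2).
\]
With $\hat x_{t+1}=Ax_t+Bu_t+\bar w$, the expansion in~\cite{T20} reads
\begin{equation}\label{risk}
r_t=|C\hat x_{t+1}+d|^2+m_4-|d|^2 .
\end{equation}

Let $x^\top\Pi_jx$ be the minimum of $\sum_{t=1}^j|Cx_t|^2$ for the noise-free system started at $x$. By stabilizability, $\Pi_j$ increases to a finite limit $\Pi$. Each $\Pi_j$ vanishes on $\ker\Pi$, so $\Pi_j\succeq(1-o(1))\Pi$. Fix $k$ with $\Pi_k\succeq\Pi/2$, and set
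\[
\Omega=C^\top C+\Pi,\qquad H=B^\top\Omega B,\qquad K=H^+B^\top\Omega A,\qquad F=A-BK.
\]

\begin{lemma}\label{lem:acoe}
The series $p=\sum_{j\ge1}(F^\top)^j(\Omega\bar w+C^\top d)$ converges in $\ran\Pi$. Let
\begin{align*}
l&=-H^+B^\top(\Omega\bar w+C^\top d+p),\qquad \Phi(x)=|\Pi^{1/2}(x+\Pi^+p)|^2,\\
\rho_{\min}&=m_4+\tr(\Pi W)+\bar w^\top\Omega\bar w+2(C^\top d+p)^\top\bar w-l^\top Hl .
\end{align*}
Then every policy satisfies
\begin{equation}\label{acoe}
r_t+\E[\Phi(x_{t+1})\mid\mathcal F_t]-\Phi(x_t)=\rho_{\min}+|e_t|^2,\qquad e_t:=H^{1/2}(u_t+Kx_t-l).
\end{equation}
\end{lemma}
\begin{proof}
Since $(1-o(1))\Omega\preceq C^\top C+\Pi_j\preceq\Omega$, the Bellman recursion passes to the limit and gives $x^\top\Pi x=\min_u|\Omega^{1/2}(Ax+Bu)|^2$. As $\ran(B^\top\Omega)=\ran H$, we have
\[
B^\top\Omega F=0,\qquad \Pi=F^\top\Omega F.
\]
Iterating the second identity yields $(F^k)^\top\Pi F^k\preceq\Pi-\Pi_k\preceq\Pi/2$. Hence $|\Omega^{1/2}F^j|=|\Pi^{1/2}F^{j-1}|$ decays geometrically. Moreover, $\Omega\bar w+C^\top d\in\ran\Omega$ and $F^\top\ran\Omega=\ran\Pi\subset\ran\Omega$. This proves the first claim.

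Let $\varpi=\Omega\bar w+C^\top d+p$, so that $F^\top\varpi=p$ and $B^\top\varpi=-Hl$. Put $v=u_t+Kx_t$ and substitute $\hat x_{t+1}=Fx_t+Bv+\bar w$ in (\ref{risk}). The left side of (\ref{acoe}) becomes
\[
2x_t^\top(F^\top\varpi-p)+v^\top Hv+2v^\top B^\top\varpi+l^\top Hl+\rho_{\min}=\rho_{\min}+|H^{1/2}(v-l)|^2 .
\]
\end{proof}

\subsection{Reformulation of (\ref{VT})}
Let $\mathcal N$ be the sum of the stable subspace of $F$ and the smallest $F$-invariant subspace containing $B\ker H$. Choose a surjective matrix $L$ with kernel $\mathcal N$, and define $Z$ by $LF=ZL$. Every input can be written as $u_t=-Kx_t+l+(H^{1/2})^+e_t+f_t$ with $f_t\in\ker H$. Thus $\eta_t=Lx_t$ obeys
\begin{equation}\label{zero}
\eta_{t+1}=Z\eta_t+Ge_t+b+\Xi\omega_t,\qquad G=LB(H^{1/2})^+,\quad b=L(Bl+\bar w),\quad \Xi=L\Sigma,
\end{equation}
with inputs in $\ran H$. All eigenvalues of $Z$ satisfy $|z|\ge1$. The pair $(Z,G)$ inherits stabilizability from $(A,B)$, so it is controllable.

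In geometric terms, $\ker\Pi$ is the weakly unobservable subspace of $(A,B,CA,CB)$, and the eigenvalues of $Z$ are the invariant zeros of $(A,B,C)$ in $|z|\ge1$; see~\cite[Chapter 7]{TSH}. We call them zeros, although the proofs use only the definition of $Z$. Let
\[
\cE_T=\E\sum_{t<T}|e_t|^2,\qquad \cX_T=\E\sum_{t\le T}|\eta_t|^2,\qquad Y_T=\E\sum_{t<T}(r_t-\rho_{\min}).
\]
The next lemma shows that $\cX_T$ plays the role of the cost and $\cE_T$ that of the excess risk $Y_T$.

\begin{lemma}\label{lem:red}
(a) Every policy satisfies $\sum_{t\le T}|\eta_t|^2\le cJ_T+c\sum_{t<T}(1+|w_t|^2)$.

(b) Every adapted square-integrable input $e$ of (\ref{zero}) is generated by a policy with
\[
\E J_T\le c(\cX_T+\cE_T+T),\qquad Y_T\le\cE_T+\Phi(x_0).
\]

(c) If a policy satisfies $\cE_s\ge a-a'(T-s)$ for $0\le s\le T$, where $a'\ge0$, then $Y_T\ge a-c(1+a')$.
\end{lemma}
\begin{proof}
(a) Choose $M$ such that $A-MQ^{1/2}$ is stable. Then (\ref{sys}) is a stable system driven by $MQ^{1/2}x_t+Bu_t+w_t$.

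(b) The pair $(F|_{\mathcal N},B|_{\ker H})$ is stabilizable by the definition of $\mathcal N$. Let $f_t$ be a stabilizing feedback of $x_t-L^+\eta_t\in\mathcal N$. This difference then follows a stable system whose forcing is at most $c(1+|\eta_t|+|e_t|+|w_t|)$, which bounds the cost. Summing (\ref{acoe}) gives
\begin{equation}\label{tele}
Y_s=\cE_s+\Phi(x_0)-\E\Phi(x_s),
\end{equation}
which bounds the risk.

(c) Apply $u_s,\dots,u_{s+k-1}$ to the noise-free system started at $x_s$. Its states differ from $\hat x_{s+1},\dots,\hat x_{s+k}$ by terms with bounded second moments. From $\Pi\preceq2\Pi_k$ and (\ref{risk}), we get $\E\Phi(x_s)\le c_0(Y_{s+k}-Y_s)+c$ for some $c_0>1$. With $\vartheta=1-1/c_0$, (\ref{tele}) yields
\begin{equation}\label{rec}
Y_{s+k}\ge\vartheta Y_s+(1-\vartheta)(\cE_s-c).
\end{equation}
Iterating $i=\lfloor T/k\rfloor$ times gives
\[
Y_T\ge(1-\vartheta)\sum_{j=1}^i\vartheta^{j-1}(a-a'jk-c)+\vartheta^iY_{T-ik}.
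\]
Since $r_t\ge0$ and $0=\cE_0\ge a-a'T$, we have $Y_{T-ik}\ge a-a'T-c$. The claim follows because $\sum_jj\vartheta^{j-1}$ and $T\vartheta^i$ are bounded.
\end{proof}

\subsection{Mean and Impulse Responses}
The means $\bar\eta_t=\E\eta_t$ and $\bar e_t=\E e_t$ satisfy
\begin{equation}\label{mean}
\bar\eta_{t+1}=Z\bar\eta_t+G\bar e_t+b,\qquad\bar\eta_0=Lx_0 .
\end{equation}
For each time $\sigma$, the matrices $\xi_t=\E[\eta_{\sigma+1+t}\omega_\sigma^\top]$ and $v_t=\E[e_{\sigma+1+t}\omega_\sigma^\top]$ satisfy
\begin{equation}\label{resp}
\xi_{t+1}=Z\xi_t+Gv_t,\qquad\xi_0=\Xi .
\end{equation}
We call a solution of (\ref{resp}) a \emph{response}. Over $N$ steps, its \emph{energy} is $\sum_{t<N}|v_t|^2$ and its \emph{size} is $\sum_{t\le N}|\xi_t|^2$.

Fix a horizon $s$, and index the response to $\omega_\sigma$ by the number $N=s-1-\sigma$ of remaining steps. The constant $1$ and the entries of all $\omega_\sigma$ are orthonormal. Hence, by Bessel's inequality,
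\begin{equation}\label{bessel}
\cE_s\ge\sum_{t<s}|\bar e_t|^2+\sum_{N<s}\sum_{t<N}|v^{(N)}_t|^2,\qquad
\cX_s\ge\sum_{t\le s}|\bar\eta_t|^2+\sum_{N<s}\sum_{t\le N}|\xi^{(N)}_t|^2 .
\end{equation}
Conversely, any mean trajectory and any family of responses are realized, with equality in (\ref{bessel}), by an input that is affine in the past noise.

\section{Growth of the Optimal Cost}\label{sec:growth}
Split $Z=\operatorname{diag}(Z_o,Z_c)$ into its parts with spectrum outside and on the unit circle, and split $G$, $\Xi$ and $\xi$ accordingly. Either part may be absent. Fix $\theta\in(0,1)$ with $|Z_o^{-t}|\le c\theta^t$. We study the two parts and the mean in turn, and then combine them.

\subsection{Zeros outside the Unit Circle}
We need coordinates that describe the growth of $Z_o^N$. A Jordan block with eigenvalue $z$ and size $\nu$ is similar to $z$ times the $(\nu-1)$-th symmetric power of $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Apply this symmetric power to the identity
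\[
\begin{bmatrix}1&N\\0&1\end{bmatrix}=\begin{bmatrix}1&0\\1/N&1\end{bmatrix}\begin{bmatrix}0&N\\-1/N&0\end{bmatrix}\begin{bmatrix}1&0\\1/N&1\end{bmatrix}.
\]
The outer factors and their inverses become $I+O(1/N)$. The middle factor multiplies the coordinates by $\pm N^{\ell}$, with $\ell=1-\nu,3-\nu,\dots,\nu-1$, and reverses their order.

Label each coordinate by $(2\log|z|,\ell)$, and take real and imaginary parts in conjugate blocks. Let $(\gamma_1,\ell_1),\dots,(\gamma_q,\ell_q)$ be the distinct labels in increasing lexicographic order. Write $(\zeta)_i$ for the coordinates of $\zeta$ with the $i$-th label. We obtain real invertible matrices $M_N=I+O(1/N)$ such that, uniformly in $\zeta$ and $N\ge1$,
\begin{equation}\label{svd}
|Z_o^N\zeta|^2\asymp\sum_{i=1}^q e^{\gamma_iN}N^{2\ell_i}|(M_N\zeta)_i|^2 .
\end{equation}
If $Z_o$ is diagonalizable, then $\ell_i=0$ and $M_N=I$.

Let $P_i$ select the coordinates with labels $i,\dots,q$. Define
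\[
\Gamma=\sum_{t\ge1}Z_o^{-t}G_oG_o^\top(Z_o^{-t})^\top\succ0,\qquad
D_i=|(P_i\Gamma P_i^\top)^{-1/2}P_i\Xi_o|^2,\qquad \Delta_i=D_i-D_{i+1},
\]
with $D_{q+1}=0$. For $v\in\ell^2$, put $\zeta(v)=\Xi_o+\sum_{t\ge0}Z_o^{-t-1}G_ov_t$. For any surjective $P$, least squares gives
\begin{equation}\label{ls}
\min\{\|v\|^2:P\zeta(v)=\chi\}=|(P\Gamma P^\top)^{-1/2}(P\Xi_o-\chi)|^2 ,
\end{equation}
with minimizer $v_t=-(PZ_o^{-t-1}G_o)^\top(P\Gamma P^\top)^{-1}(P\Xi_o-\chi)$. Under this input,
\begin{equation}\label{traj}
|v_t|=O(\theta^t),\qquad \xi_{o,t}=Z_o^t\zeta(v)-\sum_{s\ge t}Z_o^{t-s-1}G_ov_s=Z_o^t\zeta(v)+O(\theta^t).
\end{equation}
In particular, $D_i$ is the least energy that achieves $P_i\zeta=0$, so $\Delta_i\ge0$. Finally, let
\[
N_i(y)=\frac{y-2\ell_i\log y}{\gamma_i},\qquad\psi_s(y)=\sum_{i=1}^q\Delta_i\,(s-N_i(y))_+ .
\]

\begin{lemma}\label{lem:out}
Suppose that $q\ge1$ and $y\asymp T$, and let $T$ be large.

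(a) If $\cX_T\le e^y$, then $\cE_s\ge\psi_s(y)-c$ for all $s\le T$.

(b) There are responses over $N=0,\dots,T-1$ steps with total energy at most $\psi_T(y)+c$ and total size at most $ce^y$.
\end{lemma}
\begin{proof}
For large $y$ we have $N_1>\dots>N_q$. Let $i(N)$ be the least $i$ with $N\ge N_i$, or $q+1$ if there is none. Then
\begin{equation}\label{count}
\sum_{N<s}D_{i(N)}=\sum_i\Delta_i\,\#\{N<s:N\ge N_i\}=\psi_s(y)+O(1).
\end{equation}
For $N\asymp y$, and in particular for $N_q\le N<T$, (\ref{svd}) becomes
\begin{equation}\label{svd2}
|Z_o^N\zeta|^2\asymp e^y\sum_{j}e^{\gamma_j(N-N_j)}|(M_N\zeta)_j|^2 .
\end{equation}

(a) Take a response with $N\ge N_q$, and set $v_t=0$ for $t\ge N$. Then $|Z_o^N\zeta(v)|^2=|\xi_{o,N}|^2\le ce^y$ by (\ref{bessel}). With $i=i(N)$, (\ref{svd2}) gives $|P_iM_N\zeta(v)|^2\le ce^{-\gamma_i(N-N_i)}$. By (\ref{ls}) with $P=P_iM_N$, the energy is at least
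\[
D_i-c/N-ce^{-\gamma_i(N-N_i)/2}.
\]
The error terms have a bounded sum over $N_q\le N<T$. Now use (\ref{count}) and (\ref{bessel}).

(b) For $N\ge N_q$, use the minimizer in (\ref{ls}) with $P=P_{i(N)}M_N$ and $\chi=0$. Its energy is at most $D_{i(N)}+c/N$, and $\zeta(v)$ is bounded. For $N<N_q$, use $v=0$. The energy bound follows from (\ref{count}).

Since $Z_o^{-1}$ is stable, $\sum_{t\le N}|Z_o^t\zeta|^2\le c|Z_o^N\zeta|^2$. By (\ref{traj}) and (\ref{svd2}), the size of $\xi_o$ for $N\ge N_q$ is at most
\[
c+ce^y\sum_{j:\,N_j>N}e^{\gamma_j(N-N_j)},
\]
and the sum over $N$ is $O(e^y)$. The sizes of $\xi_o$ for $N<N_q$ sum to at most $c|Z_o^{\lceil N_q\rceil}\Xi_o|^2\le ce^y$. The inputs are bounded, so $\xi_c$ contributes only a polynomial in $T$.
\end{proof}

\subsection{Zeros on the Unit Circle}
Let $v^*$ be the minimizer in (\ref{ls}) for $P=I$ and $\chi=0$, so that $\|v^*\|^2=D_1$. If $Z_o$ is absent, then $v^*=0$ and $D_1=0$. The corresponding response satisfies
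\begin{equation}\label{star}
\xi^*_{o,t}=O(\theta^t),\qquad\xi^*_{c,t}=Z_c^t\tilde\Xi+O(\theta^t),\qquad\tilde\Xi:=\Xi_c+\sum_{t\ge0}Z_c^{-t-1}G_cv_t^* .
\end{equation}
Fix a complex Jordan basis of $Z_c$. For a block with eigenvalue $z$ and size $\nu$, let $\kappa\in\{0,\dots,\nu\}$ be the least integer such that $(Z_c-zI)^\kappa$ annihilates the component of $\tilde\Xi$ in this block. Define
\[
\beta=\max_{\text{blocks with }\kappa\ge1}\ \frac{2\kappa-1}{2(\nu-\kappa)+1},
\]
and let $\beta=0$ if there is no such block.

\begin{lemma}\label{lem:circ}
(a) For each $\epsilon\in(0,1]$, there is a response with $\|v\|^2\le D_1+\epsilon$ and $\|\xi\|^2\le c\epsilon^{-\beta}$.

(b) Let $X\ge1$. A response over $N$ steps with size at most $X$ has energy at least $D_1-c\theta^N\sqrt X$. If $\beta>0$, there is a constant $c_1\ge1$ such that the energy is at least $D_1+X^{-1/\beta}/c_1$ whenever $N\ge c_1X^{1/\beta}$.
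\end{lemma}
\begin{proof}
(a) We take $v=v^*+v'$. By controllability, an input on $[i,i+n)$ of norm at most $c|h_i|$ adds any prescribed matrix $h_i$ to the state at time $i+n$. Let $v'$ be a sum of such inputs, with every $h_i$ in the $Z_c$ part. Then $\|v'\|^2$ and the total size of the $n$-step transients are at most $c\sum_i|h_i|^2$. Also $\sum_tZ_o^{-t-1}G_ov_t'=0$, so $v'$ is orthogonal to $v^*$.

Consider a block with $\kappa\ge1$, on which $Z_c=z(I+E)$ with $E$ nilpotent. The component of $\tilde\Xi$ has the form $E^{\nu-\kappa}S$. For a large integer $\tau$, we seek scalars $a_i$ with
\[
\sum_{i<\tau}a_i(I+E)^{-i}=-E^{\nu-\kappa},\quad\text{i.e.,}\quad
\sum_{i<\tau}a_i\binom{-i}{j}=-\mathbf 1_{\{j=\nu-\kappa\}}\quad(0\le j<\nu).
\]
The functions $i\mapsto\tau^{-j}\binom{-i}{j}$ are uniformly bounded on $[0,\tau)$. Their Gram matrix divided by $\tau$ tends to the nonsingular Gram matrix of the monomials $(-x)^j/j!$ on $[0,1]$. Hence there is a solution with $|a_i|\le c\tau^{\kappa-\nu-1}$.

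Take $h_i=a_iz^iZ_c^nS$. Then $\sum_i|h_i|^2\le c\tau^{-2(\nu-\kappa)-1}$. Apart from the transients and the $O(\theta^t)$ term in (\ref{star}), the state of the block is
\[
Z_c^tE^{\nu-\kappa}S+\sum_{i<\tau,\ i\le t-n}a_iz^iZ_c^{t-i}S .
\]
This is $O(\tau^{\kappa-1})$ for $t<\tau+n$ and zero afterwards, so its size is $O(\tau^{2\kappa-1})$. In each block, let $\tau$ be a large multiple of $\epsilon^{-1/(2(\nu-\kappa)+1)}$. Summing over the blocks and taking real parts proves (a).

(b) Set $v_t=0$ for $t\ge N$, so that $\zeta(v)=Z_o^{-N}\xi_{o,N}$. The formula for $v^*$ gives $\langle v,v^*\rangle=D_1-\tr(\Xi_o^\top\Gamma^{-1}\zeta(v))$. Therefore
\begin{equation}\label{pyth}
\|v\|^2\ge D_1+\|v-v^*\|^2-c\theta^N\sqrt X ,
\end{equation}
which proves the first claim.

Now take a block that attains $\beta$. In this block, $\xi_t^*$ has norm at least $t^{\kappa-1}/c$ for large $t$, while $\xi_t-\xi_t^*$ has norm at most $ct^{\nu-1/2}\|v-v^*\|$. Let $\tau=\lceil c_2X^{1/(2\kappa-1)}\rceil$ with $c_2$ large. Since $\beta\le2\kappa-1$, we have $2\tau\le N$ if $c_1$ is large. Some $t\in[\tau,2\tau]$ then satisfies $|\xi_t|^2\le X/\tau\le\tau^{2\kappa-2}/c_2$. Comparing the three bounds at this $t$ gives
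\[
\|v-v^*\|^2\ge\tau^{-2(\nu-\kappa)-1}/c\ge X^{-1/\beta}/c .
\]
For large $c_1$, the last term of (\ref{pyth}) is at most half of this bound, uniformly in $X\ge1$.
\end{proof}

\subsection{The Mean Trajectory}
The mean and the skewness of the noise enter (\ref{mean}) through $b$. For $j\ge0$, define
\[
\mathcal M_j=\ran(Z-I)+\ker(Z-I)^j,\qquad\mu_j=\min\{|e|^2:Ge+b\in\mathcal M_j\}.
\]
These numbers are finite by controllability. They are nonincreasing in $j$, and $\mu_n=0$. They all vanish unless $1$ is a zero.

\begin{lemma}\label{lem:mean}
(a) For $0\le j\le j'$ and an integer $\tau\in[0,T]$, (\ref{mean}) has a solution with
\[
\sum_{t<T}|\bar e_t|^2\le\mu_jT-(\mu_j-\mu_{j'})\tau+c,\qquad\sum_{t\le T}|\bar\eta_t|^2\le c(T^{2j+1}+\tau^{2j'+1}).
\]

(b) For $j\ge1$ and $s\le T$, every policy satisfies $\sum_{t<s}|\bar e_t|^2\ge\mu_{j-1}s-c(1+\cX_T)^{1/(2j+1)}$.
\end{lemma}
\begin{proof}
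(a) Let $e^{(j)}$ attain $\mu_j$, and choose $\eta_0^{(j)}$ such that $\chi=(Z-I)\eta_0^{(j)}+Ge^{(j)}+b$ lies in $\ker(Z-I)^j$. Under the constant input $e^{(j)}$, the trajectory from $\eta_0^{(j)}$ has increments $Z^t\chi$. Thus $\eta_t^{(j)}=O(1+t^j)$. Join this trajectory by a bounded $n$-step correction. From time $t_0=T-\tau$, add the trajectory $\eta^{(j')}_{t-t_0}-\eta^{(j)}_{t-t_0}$ and its input $e^{(j')}-e^{(j)}$, again with a bounded $n$-step correction.

(b) By least-squares duality, $\mu_{j-1}=2a_0^\top b-|G^\top a_0|^2$ for some
\[
a_0\in\mathcal M_{j-1}^\perp=\ker(Z^\top-I)\cap\ran(Z^\top-I)^{j-1}.
\]
Hence there are $a_1,\dots,a_{j-1}$ with $(Z^\top-I)a_i=a_{i-1}$. Fix a smooth $\varphi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. With $\tau=(1+\cX_T)^{1/(2j+1)}$ and $(\nabla\phi)_t=\phi_{t-1}-\phi_t$, put
\[
\phi_t=\varphi(t/\tau)\,\varphi((s-j-t)/\tau),\qquad\pi_t=\sum_{i<j}(\nabla^i\phi)_t\,a_i .
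\]
The sequence $\pi_t$ is bounded, vanishes outside $(0,s)$, and equals $a_0$ for all but $c\tau$ indices in $[0,s]$. Moreover, $\pi_{t-1}-Z^\top\pi_t=(\nabla^j\phi)_t\,a_{j-1}$. This vector is $O(\tau^{-j})$ and is nonzero for at most $c\tau$ indices. From $|\bar e_t+G^\top\pi_t|^2\ge0$ and (\ref{mean}),
\[
|\bar e_t|^2\ge2\pi_t^\top b-|G^\top\pi_t|^2-2\pi_t^\top(\bar\eta_{t+1}-Z\bar\eta_t).
\]
Summation by parts and the Cauchy--Schwarz inequality give
\[
\sum_{t<s}|\bar e_t|^2\ge\mu_{j-1}s-c\tau-c\tau^{1/2-j}\sqrt{\cX_T}\ge\mu_{j-1}s-c\tau .
\]
\end{proof}

\subsection{Exact Order of (\ref{VT})}
Define the thresholds
\[
\rho_\infty=\rho_{\min}+D_1,\qquad\rho_j=\rho_\infty+\mu_j,
\]
so that $\rho_{\min}\le\rho_\infty=\rho_n\le\dots\le\rho_1\le\rho_0$. They do not depend on $R$ or $x_0$.

\begin{theo}\label{th:main}
If $\rho<\rho_{\min}$, then (\ref{VT}) is infeasible for all large $T$. For $\rho>\rho_{\min}$, the following hold.

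(a) If $\rho<\rho_\infty$, then
\[
V_T(\rho)\asymp T^{\alpha-1}e^{\Lambda T},
\]
where $\Lambda>0$ and $\alpha\in\mathbb R$ are the unique solutions of
\begin{equation}\label{rate}
\sum_i\Delta_i\Big(1-\frac\Lambda{\gamma_i}\Big)_+=\rho-\rho_{\min},\qquad
\sum_{\gamma_i>\Lambda}\frac{\Delta_i}{\gamma_i}(2\ell_i-\alpha)+\sum_{\gamma_i=\Lambda}\frac{\Delta_i}{\gamma_i}(2\ell_i-\alpha)_+=0 .
\end{equation}
In particular, $\alpha=0$ if $Z_o$ is diagonalizable.

(b) If $\rho\ge\rho_\infty$, let $j$ be the least index with $\rho_j\le\rho$. Then
\[
V_T(\rho)\asymp\begin{cases}
T^{2j},&\rho>\rho_j,\\
T^{2j}+T^{2j'\beta/(2j'+1+\beta)},&\rho=\rho_j>\rho_\infty,\\
T^{2j}+(T/\log T)^\beta,&\rho=\rho_j=\rho_\infty,
\end{cases}
\]
where, in the second line, $j'$ is the least index with $\rho_{j'}<\rho$.
\end{theo}
\begin{proof}
The constraint reads $Y_T\le T(\rho-\rho_{\min})$. Lemma~\ref{lem:red}(c) with $a=a'=0$ gives $Y_T\ge-c$, which proves the first statement.

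(a) We have $0<\rho-\rho_{\min}<\sum_i\Delta_i$. Hence $\Lambda$ is well defined, and some $i$ has $\Delta_i>0$ and $\gamma_i>\Lambda$. The left side of the second equation in (\ref{rate}) therefore decreases strictly from $+\infty$ to $-\infty$, so $\alpha$ is well defined too.

Put $y_T=\Lambda T+\alpha\log T$. Then
\[
T-N_i(y_T)=T(1-\Lambda/\gamma_i)+(2\ell_i-\alpha)(\log T)/\gamma_i+O(1),
\]
and (\ref{rate}) gives $\psi_T(y_T)=T(\rho-\rho_{\min})+O(1)$. Within any fixed distance $h$ of $y_T$, the slope of $\psi_T$ is at most $-1/c$ for large $T$, with $c$ independent of $h$.

Suppose that a policy has $\cX_T\le e^{y_T-h}$. Since $\psi_s$ is $D_1$-Lipschitz in $s$, Lemmas~\ref{lem:out}(a) and~\ref{lem:red}(c) give
\[
Y_T\ge T(\rho-\rho_{\min})+h/c-c.
\]
For a large constant $h$, this violates the constraint. By Lemma~\ref{lem:red}(a), every feasible policy thus has $\E J_T\ge e^{y_T}/c$.

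Conversely, combine the responses of Lemma~\ref{lem:out}(b) at $y=y_T+h$ with the mean of Lemma~\ref{lem:mean}(a) for $j=n$ and $\tau=0$. This gives $\cE_T\le T(\rho-\rho_{\min})-h/c+c$ and $\cX_T\le ce^{y_T+h}$. For a large constant $h$, Lemma~\ref{lem:red}(b) yields a feasible policy with $\E J_T\le ce^{y_T}$.

(b) \emph{Lower bounds.} Take a feasible policy and put $X=2+\cX_T/T$. The unconstrained optimal average cost is positive, by observability and $W\neq0$. Hence Lemma~\ref{lem:red}(a) gives $X\le c\,\E J_T/T$, and it suffices to bound $X$ from below.

Fix $s\le T$. Every response in (\ref{bessel}) has size at most $TX$. By Lemma~\ref{lem:circ}(b), its energy falls short of $D_1$ by at most $\min\{D_1,c\theta^N\sqrt{TX}\}$. These shortfalls sum to at most $c\log(TX)$.

If $\beta>0$, put $\delta=(4X)^{-1/\beta}/c_1\le1$. At most $T/4$ responses have size above $4X$, and at most $1+1/\delta$ have $N<1/\delta$. Each of the others has energy at least $D_1+\delta$. If $\beta=0$, put $\delta=0$. In both cases,
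\[
\cE_s\ge\sum_{t<s}|\bar e_t|^2+D_1s+\delta(s-T/4)-c\log(TX).
\]
Bound the first sum by zero or by Lemma~\ref{lem:mean}(b). The result is affine in $s$ with a bounded slope, so Lemma~\ref{lem:red}(c) and feasibility give
\begin{align}
T(\rho_\infty-\rho)+\tfrac34\delta T&\le c\log(TX),\label{lb1}\\
T(\rho_{i-1}-\rho)+\tfrac34\delta T&\le c(TX)^{1/(2i+1)},\qquad1\le i\le n.\label{lb2}
\end{align}
If $j\ge1$, then $\rho<\rho_{j-1}$, and (\ref{lb2}) with $i=j$ gives $X\ge T^{2j}/c$. This bound is trivial for $j=0$.

The remaining terms need proof only when $\beta>0$. In the second line we have $\rho=\rho_{j'-1}$, and (\ref{lb2}) reads $TX^{-1/\beta}\le c(TX)^{1/(2j'+1)}$. Thus $X\ge T^{2j'\beta/(2j'+1+\beta)}/c$. In the third line, (\ref{lb1}) reads $TX^{-1/\beta}\le c\log(TX)$. Thus $X\ge(T/\log T)^\beta/c$.

\emph{Upper bounds.} Use the response of Lemma~\ref{lem:circ}(a) for every noise, together with the mean of Lemma~\ref{lem:mean}(a). Lemma~\ref{lem:red}(b) gives a policy with
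\begin{equation}\label{ub}
\E\sum_{t<T}r_t\le T(\rho_j+\epsilon)-(\mu_j-\mu_{j'})\tau+c,\qquad
\frac{\E J_T}T\le c\Big(T^{2j}+\frac{\tau^{2j'+1}}T+\epsilon^{-\beta}\Big).
\end{equation}
In the first line, take $\tau=0$ and a fixed $\epsilon<\rho-\rho_j$.

In the second line, take $\epsilon=T^{-2j'/(2j'+1+\beta)}$ and $\tau=\lceil2\epsilon T/(\mu_j-\mu_{j'})\rceil$. The policy is feasible for large $T$, and $\tau^{2j'+1}/T\asymp\epsilon^{-\beta}$.

In the third line we have $D_1=\rho-\rho_{\min}>0$. Take $\tau=0$, and use $v=0$ for the last $N_0=\lceil a\log T\rceil$ noises. For a small constant $a>0$, their total size is $O(T)$. For the other noises, take $\epsilon=D_1N_0/(2T)$. The total risk is at most $T\rho-D_1N_0/2+c\le T\rho$, and $\epsilon^{-\beta}\asymp(T/\log T)^\beta$.
\end{proof}

Only $\rho=\rho_{\min}$ is left out. At that tolerance, feasibility is decided by $O(1)$ terms and can depend on $x_0$.

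\section{Consequences for the Infinite-horizon Problem}\label{sec:inf}
\subsection{Validity of the Limit}
We use one known fact~\cite[Section III]{Z21},~\cite[Theorem 3 and Corollary 1]{T21}. For each $\lambda\ge0$, there is a stationary, affine and stabilizing policy $u_\lambda$, with $\cR(u_\lambda)$ continuous in $\lambda$, such that
\begin{equation}\label{lag}
\lim_{T\to\infty}\frac1T\min_u\E\Big[J_T+\lambda\sum_{t<T}r_t\Big]=J(u_\lambda)+\lambda\cR(u_\lambda).
\end{equation}

\begin{theo}\label{th:lim}
If $\rho>\rho_0$, then $V_T(\rho)\to V_\infty(\rho)<\infty$, and some $u_\lambda$ is optimal. If $\rho_{\min}<\rho<\rho_0$, then a policy with $\cR(u)<\rho$ exists, but every policy with $\cR(u)\le\rho$ has $J(u)=\infty$.
\end{theo}
\begin{proof}
Let $\rho>\rho_0$. The policy $\tilde u$ in (\ref{ub}) with $j=\tau=0$ and a fixed $\epsilon<\rho-\rho_0$ does not depend on $T$. It satisfies $\cR(\tilde u)<\rho$ and $J(\tilde u)<\infty$.

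The duality argument of~\cite{Z21} now applies. By (\ref{lag}), $\lambda\cR(u_\lambda)\le J(\tilde u)+\lambda\cR(\tilde u)$, so $u_\lambda$ is feasible for large $\lambda$. By continuity, some feasible $u_{\lambda}$ satisfies $\lambda(\cR(u_{\lambda})-\rho)=0$. Then (\ref{lag}) shows that $V_\infty(\rho)=J(u_\lambda)\le\liminf_TV_T(\rho)$. Using $\tilde u$ with a small fixed probability, and $u_\lambda$ otherwise, is feasible in (\ref{VT}) for large $T$. Hence $\limsup_TV_T(\rho)\le J(u_\lambda)$.

Now let $\rho_{\min}<\rho<\rho'<\rho_0$. The input $e=0$ gives $\cR(u)\le\rho_{\min}$. Any policy with $\cR(u)\le\rho$ is feasible in (\ref{VT}) at tolerance $\rho'$ for large $T$, and $V_T(\rho')\to\infty$ by Theorem~\ref{th:main}.
\end{proof}

\subsection{Growth along Sample Paths}
An infinite expected cost could be caused by very unlikely events. We show that this is not the case for $\rho<\rho_\infty$. Define
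\[
g=\liminf_{T\to\infty}\frac1T\log(1+J_T)\in[0,\infty],\qquad\Delta(x)=\sum_{i:\,\gamma_i>x}\Delta_i .
\]

\begin{theo}\label{th:path}
Every policy satisfies
\[
\cR(u)\ge\rho_{\min}+\E\,\Delta(g).
\]
Conversely, let $\bar g\ge0$ be any function of the random seed. Then some policy satisfies $\cR(u)\le\rho_{\min}+\E\Delta(\bar g)$ and $\limsup_T\frac1T\log(1+J_T)\le\bar g$ almost surely.
\end{theo}
\begin{proof}
We may assume that $\cR(u)<\infty$. Then (\ref{rec}) gives $\cE_T=O(T)$. By the Borel--Cantelli lemma, $|e_t|+|\omega_t|=O(t^2)$ almost surely.

Let $i$ be the first index with a given value of $\gamma_i$. Let $\eta'$ be the part of (\ref{zero}) that belongs to the zeros with $2\log|z|\ge\gamma_i$, translated to remove the drift. It satisfies $\eta'_{t+1}=Z'\eta'_t+G'e_t+\Xi'\omega_t$. We claim that
\begin{equation}\label{claim}
\liminf_{T\to\infty}\frac1T\sum_{t<T}|e_t|^2\ge D_i\quad\text{almost surely on }\{g<\gamma_i\}.
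\end{equation}
On this event, Lemma~\ref{lem:red}(a) gives $(Z')^{-T}\eta'_T\to0$ along a subsequence. Hence
\[
\eta'_t=-\sum_{s\ge t}(Z')^{t-s-1}(G'e_s+\Xi'\omega_s).
\]
Suppose that the lower limit in (\ref{claim}) is finite, and let $T$ run through a sequence that attains it. Apply Young's convolution inequality to the terms with $s<T$, and the bound $O(s^2)$ to the others. This gives $\sum_{t\le T-\sqrt T}|\eta'_t|^2=O(T)$. Therefore some $T'\in[T-2\sqrt T,T-\sqrt T]$ has $|\eta'_{T'}|^2=O(\sqrt T)$.

Let $U=(P_i\Gamma P_i^\top)^{-1}$ and $\hat\eta_t=Z'\eta'_t+G'e_t$. The number $\eta^\top U\eta$ is the least energy of an input $v$ with $\eta+\sum_{s\ge0}(Z')^{-s-1}G'v_s=0$. Prescribing the first input gives $\eta_t'^\top U\eta'_t\le|e_t|^2+\hat\eta_t^\top U\hat\eta_t$. Since $\eta'_{t+1}=\hat\eta_t+\Xi'\omega_t$, summation yields
\[
\sum_{t<T'}|e_t|^2\ge\sum_{t<T'}|U^{1/2}\Xi'\omega_t|^2+2\sum_{t<T'}\hat\eta_t^\top U\Xi'\omega_t-\eta_{T'}'^\top U\eta'_{T'} .
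\]
The first sum on the right is $D_iT+o(T)$ by the law of large numbers. The second is the value at $T'$ of a square-integrable martingale, whose predictable variation is at most $c\sum_{t<T'}|\hat\eta_t|^2=O(T)$. Every such martingale $S$ satisfies $S_t=O(1)+o(\langle S\rangle_t)$ almost surely~\cite[Chapter 12]{W91}, so this sum is $o(T)$. This proves (\ref{claim}).

The lower limit in (\ref{claim}) is thus at least $\Delta(g)$ almost surely. By Fatou's lemma, $\cE_s\ge s\,\E\Delta(g)-o(T)$ uniformly in $s\le T$. Lemma~\ref{lem:red}(c) gives the first assertion.

For the converse, let $i$ be the first index with $\gamma_i>\bar g$. Respond to every noise with the minimizer in (\ref{ls}) for $P=P_i$ and $\chi=0$, or with $v=0$ if there is no such index. Use the mean of Lemma~\ref{lem:mean}(a) for $j=n$ and $\tau=0$. Conditionally on $\bar g$, we have $\cE_T\le T\Delta(\bar g)+c$, and $\cX_T\le cT^ce^{\bar gT}$ by (\ref{traj}). Lemma~\ref{lem:red}(b) and the Borel--Cantelli lemma complete the proof.
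\end{proof}

Let $\rho_{\min}<\rho<\rho_\infty$. By Theorem~\ref{th:path}, the realized cost of every feasible policy grows exponentially with probability at least
\[
\frac{\rho_\infty-\rho}{\rho_\infty-\rho_{\min}},
\]
and this bound is attained. The least growth rate that can be guaranteed almost surely is the step function $\min\{x\ge0:\Delta(x)\le\rho-\rho_{\min}\}$. It strictly exceeds the finite-horizon rate $\Lambda$, because (\ref{rate}) implies $\Delta(\Lambda)>\rho-\rho_{\min}$. Thus the two problems differ even on the exponential scale.

\section{Examples}\label{sec:ex}
As in the example of~\cite{Z21}, let the noise enter through the input: $x_{t+1}=Ax_t+B(u_t+\omega_t)$. Suppose that the input is scalar and $q_0=B^\top QB>0$. Then $\Pi=0$, $\rho_{\min}=m_4-d^2$ and $\Xi=2q_0G$. Taking determinants in $Z_o\Gamma Z_o^\top=\Gamma+G_oG_o^\top$, and in the same identity for each spectral part, gives
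\[
\Delta(x)=4q_0^2\Big(\prod_{2\log|z|>x}|z|^2-1\Big),\qquad x\ge0,
\]
where the product runs over the zeros with multiplicity.

\subsection{A Stable Plant with Definite Weights}
Let
\[
A=\begin{bmatrix}a&1\\-a^2&-a\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=1 .
\]
The matrix $A$ is nilpotent, and the only zero is $a$.

For $a=2$ and standard Gaussian noise, we have $\rho_{\min}=2$ and $\rho_\infty=\rho_0=14$. Theorem~\ref{th:main} gives
\[
V_T(\rho)\asymp T^{-1}4^{(14-\rho)T/12},\qquad2<\rho<14 .
\]
At $\rho=8$, the constraint is strictly feasible and $V_T\asymp2^T/T$. Every feasible infinite-horizon policy has $J_T\ge4^{T-o(T)}$ with probability at least $1/2$.

For $a=1$ and skewed noise, with $d=\E\omega_t^3\ne0$, we have $G=1/2$, $b=-d/2$ and $\beta=1$. Thus $\rho_{\min}=\rho_1=m_4-d^2$ and $\rho_0=m_4$. Between these values $V_T(\rho)\asymp T^2$, while $V_T(\rho_0)\asymp\sqrt T$. Here the divergence is caused by the skewness alone.

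\subsection{Sampled Integrators}
Each axis of the vehicle in~\cite{Z21} has the single zero $3/13$, so all thresholds coincide for that model.

Consider instead a chain of four integrators with a zero-order hold and a penalty on the position only. Its zeros are $-1$ and $-5\pm2\sqrt6$ for every sampling period~\cite{AHS84}. With $z_o=-5-2\sqrt6$, we get
\[
\rho_0=\rho_\infty=\rho_{\min}+4q_0^2(z_o^2-1).
\]
Moreover, (\ref{star}) gives $\tilde\Xi=2q_0z_oG_c\ne0$, so $\beta=1$. The optimal average cost converges above $\rho_0$, has order $T/\log T$ at $\rho_0$, and grows exponentially between $\rho_{\min}$ and $\rho_0$.

\section{Conclusion}
We have found the exact order of the optimal cost of the risk-constrained LQR for every tolerance above the least attainable risk. The finite-horizon problem converges to the average-cost problem above the threshold $\rho_0$. Below it, the constraint can be met only by exciting zero dynamics that the predictive variance does not see. A tolerance should therefore be checked against $\rho_0$, and not merely for feasibility.

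Our results assume full state observation. The partially observed problem of~\cite{T21} remains open.

\end{document}
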